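# Learnability in Inductive Logic Programming: A Short Proof for Two-Clause Recursive Theories

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frazier and Page studied definite clause theories with two simple clauses, unary functions, stationary variables, and predicates of bounded arity. Their main theorem says that these theories are predictable from equivalence queries. This paper gives a short, complete proof. We show that the least Herbrand model of such a theory is described by linearly many atoms and one *schema*, which is an atom with an integer exponent. An example fits only polynomially many schemas, so the learner can add them all on a positive counterexample and delete them all on a negative one.

## 1. Introduction

One of the first positive results on learning recursive logic programs concerns the class $\mathcal H_k$ of two-clause theories with unary functions and predicates of arity at most $k$. For each fixed $k$, this class can be predicted in polynomial time using only equivalence queries [Frazier and Page, 1993, Theorem 7]. The original argument first learns the recursive concepts of $\mathcal H_1$ in five cases. It then invokes a Decoupling Lemma to separate the argument positions, and dovetails many guessed combinations of the unary algorithms.

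This paper proves the theorem directly for all $k$. The algorithm has two update rules and makes no guesses. Its analysis needs one structural lemma, obtained by solving the string equations of a derivation. The same algorithm also predicts arbitrary finite unions of concepts from $\mathcal H_k$.

Section 2 gives the definitions. Section 3 introduces the class $\mathcal S_k$ of unions of schemas and shows that it is learnable. Section 4 shows that every concept in $\mathcal H_k$ is a small union of schemas, which yields the theorem. Section 5 discusses earlier work.

## 2. The Model

All functions are unary, so we write a term as $we$, where $w$ is a string of function symbols and the *end* $e$ is a variable or a constant. The *size* of an expression is its number of symbol occurrences. The integer $k$ is fixed throughout, and constants in $O(\cdot)$ may depend on it.

A concept in $\mathcal H_k$ is a conjunction of at most two clauses whose predicates have arity at most $k$. Each clause is an atom or an implication $B\to H$ between atoms. Variables are *stationary*: in a recursive clause $B\to H$, a variable that occurs in argument $i$ of $H$ also occurs in argument $i$ of $B$. Any atom, including the base atom, may contain repeated variables.

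Examples are ground atoms over a signature that contains the symbols of the target and at least one constant. An example is positive if it lies in the target's least Herbrand model, that is, if it can be derived using ground instances of the clauses. We write $[G]$ for the set of ground instances of an atom $G$.

In an *equivalence query*, the learner submits a conjecture. It is either told that the conjecture is correct or given an example that the conjecture misclassifies. Let $s$ be the size of the target and $m$ the size of the largest counterexample so far. A class is *predictable from equivalence queries* if some learner always reaches a correct conjecture, with running time at every stage polynomial in $s$ and $m$. As in [Frazier and Page, 1993], conjectures may use any representation that classifies examples in polynomial time. This property implies pac-predictability [Angluin, 1988].

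We need one standard fact about unification.

**Fact 1** *Let $G$ be an atom that shares no variable with the clause $B\to H$, and suppose $[B]\cap[G]\neq\emptyset$. Then $B$ and $G$ have a most general unifier $\theta$. The ground substitutions $\sigma$ for the clause with $B\sigma\in[G]$ are exactly those of the form $\theta\tau$ with $\tau$ ground. The terms of $\theta$ have size linear in the sizes of $B$ and $G$.*

Apart from the size bound, this is the unification theorem [Robinson, 1965]. For the bound, unify the at most $k$ pairs of arguments in turn. Each pair binds at most one variable, to a suffix of a current argument, and so at most doubles the length of the longest argument.

## 3. The Class $\mathcal S_k$

**Definition 2** *A* schema *is an expression $\pi(j)=p(t_1,\dots,t_{k'})$, with $k'\le k$, in which every argument has the form*

$$\alpha\,\phi^{\,j}\,\omega\,\psi^{\,j}\,e .$$

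*Here $\alpha,\phi,\omega,\psi$ are possibly empty strings and $e$ is a variable or a constant. These may differ between arguments, but the exponent $j$ is shared. The schema* covers *the examples in $\bigcup_{j\ge1}[\pi(j)]$. A concept in $\mathcal S_k$ is a finite union of schemas: its positive examples are those covered by at least one of them.*

We always rename the variables of a schema to lie among $z_1,\dots,z_k$. An ordinary atom is a schema in which every $\phi$ and $\psi$ is empty. For example, with $f$ as the successor function, addition is the union of $plus(z_1,0,z_1)$ and $plus(z_1,f^j0,f^jz_1)$.

**Lemma 3** *The class $\mathcal S_k$ is learnable. A union of $r$ schemas is identified with $O(r\,m^{4k+1})$ counterexamples, in time polynomial in $r$ and $m$.*

**Proof:** Suppose that an example $E$ of size at most $m$ is an instance of $\pi(j)$, with $j\ge1$. If some $\phi$ or $\psi$ is nonempty, then $j\le m$. Otherwise we may take $j=1$. Coverage can therefore be tested by matching $E$ against $\pi(1),\dots,\pi(m)$.

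Since $j\ge 1$, all the strings of $\pi$ can be read from $E$ once $j$ and their lengths are given. Each end is one of $z_1,\dots,z_k$ or the constant ending the corresponding argument of $E$. Hence at most $Q=(k+1)^k m^{4k+1}$ schemas cover $E$, and they can be listed in polynomial time.

The learner keeps a set $P$ of schemas, initially empty, and conjectures their union until it is correct.

1. On a positive counterexample, add to $P$ every schema that covers it.
2. On a negative counterexample, delete from $P$ every schema that covers it.

The $r$ schemas of the target cover no negative example, so they are never deleted. Each positive counterexample adds one of them that was missing. Thus there are at most $r$ positive counterexamples and at most $rQ$ insertions. Each negative counterexample causes a deletion, so there are at most $rQ$ negative counterexamples. These bounds hold at every stage, and $P$ always consists of at most $rQ$ schemas of size $O(m)$. □

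Notice that the bounds depend only on the number of schemas in the target, and not on their sizes.

## 4. The Class $\mathcal H_k$

To see why schemas have two repeated blocks per argument, consider the concept

$$\begin{cases} p(z,\,hz)\\ p(fx,\,y)\to p(x,\,gy).\end{cases}$$

After $j$ steps it generates $p(z,\,g^jhf^jz)$. The left block is written by the recursive clause. The right block appears because the first argument consumes symbols from a variable that it shares with the second. The next lemma shows that, after linearly many steps, nothing else can happen.

We use a little notation for an infinite string $\xi=\xi(0)\xi(1)\cdots$. Let $\xi[a,c)$ be the segment $\xi(a)\cdots\xi(c-1)$. Call $d\ge0$ a *period* of $\xi$ if $\xi(i+d)=\xi(i)$ for all $i$. If $d\le d'$ are periods, then so is $d'-d$, because $\xi(i+d'-d)=\xi(i+d')=\xi(i)$. Consequently, for $0\le a\le c$ and $j\ge0$,

$$\xi[a+jd,\;c+jd')\;=\;\xi[a,\;c+j(d'-d))\;=\;\xi[a,c)\,\bigl(\xi[c,\,c+d'-d)\bigr)^{j}. \tag{1}$$

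**Lemma 4 (Covering Lemma)** *Every concept of size $s$ in $\mathcal H_k$ is equivalent to a union of $O(s)$ schemas.*

**Proof:** A concept with no atomic clause has an empty model, and one with no implication is already a union of atoms. So let the concept consist of an atom $A$ and a clause $B\to H$. Its model is the union of the *levels*

$$L_0=[A],\qquad L_{n+1}=\{H\sigma : \sigma \text{ ground},\ B\sigma\in L_n\}.$$

By Fact 1 and induction, each nonempty level is the set of ground instances of a single atom. If a level is empty, so are all later ones.

We may therefore assume $L_2\ne\emptyset$, so that the clause is recursive. By Fact 1, $L_1=[G]$ for an atom $G$ of size $O(s)$. Rename $G$ apart from the clause, and let $\theta$ be its most general unifier with $B$. For each variable $x$ of $B$, write $x\theta=w_xe_x$. Let $b$ be the maximum of $s$ and all the lengths $|w_x|$, and put $N=2b$. By Fact 1 again, $N=O(s)$.

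The levels $L_0,\dots,L_{N+2}$ need at most $N+3$ atoms, so we are done if $L_{N+2}$ is empty. Assume that it is not. We show that one schema describes all the later levels.

*The equations of a derivation.* The members of $L_{n+2}$ are the atoms $H\sigma_n$ for which there are ground substitutions $\sigma_0,\dots,\sigma_n$ with

$$B\sigma_0\in L_1,\qquad B\sigma_{t+1}=H\sigma_t\quad(0\le t<n).$$

By assumption, such a sequence exists for $n=N$. Write $x_t$ for $x\sigma_t$. The first condition says that, for some ground $\tau$, we have $x_0=w_x(e_x\tau)$ for all $x$. Given the first condition, we read the others one argument at a time.

- Suppose that argument $i$ of $H$ is $\gamma x$. By stationarity, argument $i$ of $B$ is some $\beta x$, and the condition is $\beta x_{t+1}=\gamma x_t$. This has a solution, so one of $\beta,\gamma$ is a prefix of the other and can be cancelled.
- Suppose that argument $i$ of $H$ is ground. Then $B\sigma_0$, being in $L_1$, already has this term as argument $i$. The conditions thus say that argument $i$ of $B\sigma_t$ does not change with $t$. This is vacuous if that argument of $B$ is ground, and says $x_{t+1}=x_t$ if it ends in $x$.

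So each occurrence of a variable $x$ in $B$ imposes one equation, the same for all $t$, of one of two forms:

$$x_{t+1}=v_x\,x_t\quad(x\text{ is \emph{growing}}),\qquad\quad x_t=v_x\,x_{t+1},\ \ |v_x|\ge1\quad(x\text{ is \emph{shrinking}}).$$

Here $|v_x|\le b$. A single solution $(x_0,x_1)$ determines both the form and the string $v_x$, so all occurrences of $x$ impose the same equation. Eliminating $x_0,\dots,x_{n-1}$, we find that $L_{n+2}$ is obtained by substituting into $H$ the solutions $(x_n)_x$ of

$$x_n=v_x^{\,n}\,w_x(e_x\tau)\quad(x\text{ growing}),\qquad\quad v_x^{\,n}\,x_n=w_x(e_x\tau)\quad(x\text{ shrinking}), \tag{2}$$

where $\tau$ ranges over ground substitutions.

*Solving the equations for $n\ge N$.* Group the variables $x$ by their end $e_x$. Different groups share no unknowns in (2), so consider one group, with end $e$. If it has no shrinking variable, its general solution is

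$$x_n=v_x^{\,n}\,w_x\,e. \tag{3}$$

Otherwise, for each shrinking $x$ in the group, put $d_x=|v_x|$ and $\ell_x(n)=nd_x-|w_x|$. System (2) is solvable for $n=N$, and $N>|w_x|$. Hence $e$ is a variable and $w_x$ is a prefix of $v_x^N$. Write $v_xv_xv_x\cdots=w_x\xi_x$, so that $\xi_x$ has period $d_x$. After $w_x$ is cancelled, the equation for $x$ becomes

$$e\tau=\xi_x[0,\ell_x(n))\;x_n. \tag{4}$$

All the strings $\xi_x$ of the group are equal. Indeed, for shrinking $x$ and $x'$ we have $\ell_x(N)\ge bd_x\ge d_xd_{x'}$, and likewise $\ell_{x'}(N)\ge d_xd_{x'}$. The solution for $n=N$ therefore shows that $\xi_x$ and $\xi_{x'}$ agree on their first $d_xd_{x'}$ symbols, and $d_xd_{x'}$ is a period of both. Call the common string $\xi$.

The equations (4) now require $e\tau$ to begin with several prefixes of $\xi$, of which only the longest matters. Choose a shrinking $y$ in the group with $d_y$ largest and, subject to that, with $|w_y|$ smallest. For every shrinking $x$ in the group and every $n\ge N$,

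$$\ell_y(n)-\ell_x(n)=n(d_y-d_x)+|w_x|-|w_y|\ge0 .$$

So the general solution for the group, with $z$ a new variable, is $e\tau=\xi[0,\ell_y(n))\,z$ and

$$x_n=v_x^{\,n}\,w_x\,\xi[0,\ell_y(n))\,z\quad(x\text{ growing}),\qquad\quad x_n=\xi[\ell_x(n),\ell_y(n))\,z\quad(x\text{ shrinking}). \tag{5}$$

Finally, put $n=N+j$, so that $\ell_x(n)=\ell_x(N)+jd_x$. Apply (1) to the segments in (5), with $d'=d_y$ and with $d=0$ or $d=d_x$ respectively. Every $x_n$ in (3) and (5) then has the form $\phi^j\omega\psi^je'$, where the strings and the end $e'$ do not depend on $j$. Substituting these terms into $H$ gives a schema $\pi$ with $[\pi(j)]=L_{N+2+j}$ for all $j\ge1$. □

Lemma 3, applied with $r=O(s)$, now gives the theorem of Frazier and Page.

**Theorem 5** *Fix any $k$. Then $\mathcal H_k$ is predictable in polynomial time using only equivalence queries. A target of size $s$ is identified exactly after $O(s\,m^{4k+1})$ counterexamples, where $m$ is the size of the largest one.*

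The learner need not know $s$ or the signature. Since Lemma 3 allows any number of schemas, the same algorithm and bound apply to any finite union of concepts from $\mathcal H_k$, with $s$ their total size.

## 5. Related Work

Theorem 5, without the explicit bound, is Theorem 7 of [Frazier and Page, 1993]. From that paper we take the string notation, the sequence of generated atoms, and the idea of reading unknown strings from an example in polynomially many ways. Its proof is a sketch, and for omitted details it points to a workshop paper and a thesis [Frazier, 1994], which we have not seen. We know of no later proof. Their conjectures are concepts of $\mathcal H_k$ with two extra atoms, whereas ours are unions of schemas; the definition of predictability admits both. We do not address learning with conjectures in $\mathcal H_k$ itself, which they treat for $k=1$ and leave open in general.

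Their Decoupling Lemma is used to conclude that, after two steps, each argument evolves independently of the others. This can fail when the base atom repeats a variable. In the example that opens Section 4, the second argument run on its own would never lengthen its block of $f$'s. The proof above does not use such independence, and the second repeated block of a schema accounts for the interaction.

The two update rules in Lemma 3 are the standard way to learn a monotone disjunction in an infinite attribute space [Blum, 1992], with schemas as the attributes. Kearns and Pitt likewise learn $k$-variable pattern languages by a polynomial-size union of patterns [Kearns and Pitt, 1989]. Schemas are a simple kind of term with integer exponents [Chen and Hsiang, 1991; Comon, 1995], and related formalisms have been used to describe the iteration of certain binary clauses [Salzer, 1994]. Learning requires the quantitative statement in Lemma 4: few schemas, each with a bounded number of blocks. The step showing that the strings $\xi_x$ coincide is an easy case of the periodicity theorem of [Fine and Wilf, 1965].

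Cohen learns two-clause recursive programs from equivalence queries by forced simulation [Cohen, 1995]. His programs are function-free, determinate and of constant depth, and his algorithm also uses an oracle for the base case.
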